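# KOLO BY WEIGHTED SUMS: A SHORT PROOF OF THE BASIS THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KOLO audit of a neural checkpoint executes $2P+1$ of the $2^P$ ways to retain its internal representations. Its basis theorem says when these executions control the others. Without structure they do not. With bounded interactions and an identifiable model they give reconstruction intervals, and for pairwise models a graph invariant counts the missing measurements. We give a short, self-contained proof with the same constants and no added assumptions. The interaction bound follows from one product expansion and the mean value theorem. The rest comes from placing weights on the observed routes. Weights that reproduce a query give its value, its error bound and, when convex, its threshold certificate. Weights that reproduce zero have one free parameter per bipartite component, which gives the identification criterion and the repair count.

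## 1 INTRODUCTION

One way to test a trained network is to hold some of its internal representations fixed, rebuild the rest, and see whether the objective improves (Yeganegi et al., 2026). With $P$ monitored boundaries, each subset $S\subseteq[P]$ specifies such a test, called a *route*. Anonymous (2027), which we call the KOLO paper, proposes to run only the *shell*

$$\mathcal A_{\rm KOLO}=\{\varnothing\}\cup\{\{i\}:i\in[P]\}\cup\{[P]\setminus\{i\}:i\in[P]\}. \tag{1}$$

Its members are route zero, the *Keep-One* (KO) routes and the *Leave-One* (LO) routes.

The main result of that paper, its *negative-positive basis theorem*, answers the question: *what do the shell values say about a route that was never run?* It consists of a counterexample and Theorems 3–6 of that paper. We prove all five parts and keep the four theorem numbers for comparison.

**Contributions.**

- We prove the interaction bound at every order from the mean value theorem. This removes the multilinear extension, the Bernstein representation of its derivatives, the iterated integrals and Taylor's integral remainder.
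- We obtain reconstruction and threshold certification from a single one-line identity. The two projectors and the matrix square roots in the original leverage argument are no longer needed.
- We prove the graph theorem by counting relations among the shell rows. This one count replaces both the reduction to an incidence system and the quoted theorem on its rank.

The ingredients are classical or otherwise known, and Section 5 credits them. The contribution is the shorter argument they give.

**Note:** Section A collects the notation, and Sections B–E contain the complete proofs.

## 2 FROM ROUTE VALUES TO SHELL WEIGHTS

The network enters only through a function $F:2^{[P]}\to\mathbb R$ that gives the objective value of each route. Lower values are better, and $J_t$ is the value of the checkpoint. We write $x=\mathbf 1_S$ for the indicator vector of $S$.

**Definition 1** (Compiled routes and their truncations)**.** The route values are *compiled by* $f$ if $F(S)=f(\mathbf 1_S)$, where $f$ is a real function on a neighborhood of $[0,1]^P$. In the application, $f$ is the objective composed with the complete-model compiler. The *Möbius coefficients* $\mu_T$ are defined recursively by $F(S)=\sum_{T\subseteq S}\mu_T$. Set

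$$Q_d(S)=\sum_{T\subseteq S,\ |T|\le d}\mu_T,\qquad m_I=\sup_{x\in[0,1]^P}|\partial_If(x)|,\qquad \partial_I=\prod_{i\in I}\partial_i .$$

Now fix features $\phi(S)\in\mathbb R^q$ and any nonempty family $\mathcal A$ of observed routes. Let $M$ have rows $\phi(A)^\top$ for $A\in\mathcal A$. The model and the observations are

$$F(S)=\phi(S)^\top\beta+r(S),\qquad y=M\beta+r_{\mathcal A}+e, \tag{2}$$

where $|r(T)|\le\eta_T$ for every route $T$, $r_{\mathcal A}=(r(A))_{A\in\mathcal A}$, and $e$ is execution error. Substitution gives the *weight identity*

$$M^\top w=\phi(S)\quad\Longrightarrow\quad w^\top y-F(S)=w^\top(r_{\mathcal A}+e)-r(S). \tag{3}$$

The unknown $\beta$ has cancelled, so its estimation error never has to be studied.

## 3 WHEN THE SHELL IS A BASIS

### 3.1 EVERY MIDDLE ROUTE CAN BE HIDDEN

**Proposition 2** (No control without structure)**.** *Let $2\le|S|\le P-2$ and $\gamma>0$. There is a pairwise polynomial $g$, with pair matrix of rank two, that vanishes on $\mathcal A_{\rm KOLO}\cup\{[P]\}$ and equals $-\gamma$ at $S$.*

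*Proof.* Choose distinct $i,j\in S$ and distinct $k,l\notin S$, and put $g(x)=-\gamma(x_i-x_k)(x_j-x_l)$. Then $g(\mathbf 1_S)=-\gamma$. A Boolean vector with $g(x)\ne0$ has at least two ones and two zeros, which excludes the listed routes. The pair matrix is $-\gamma(uv^\top+vu^\top)$ for the independent vectors $u=\mathbf e_i-\mathbf e_k$ and $v=\mathbf e_j-\mathbf e_l$. □

Thus $F=J_t+g$ ties the checkpoint on the whole shell and beats it by an arbitrary amount at $S$. This is the KOLO paper's four-boundary example, placed at an arbitrary middle route.

### 3.2 THE INTERACTION TAIL IS A SUM OF MIXED DERIVATIVES

**Theorem 3** (Mixed-derivative bound at every order)**.** *Let $0\le d<P$, and let $F$ be compiled by a $C^{d+1}$ function $f$. For every route $S$,*

$$|F(S)-Q_d(S)|\le\sum_{I\subseteq S,\ |I|=d+1}m_I. \tag{4}$$

*The constant one cannot be lowered.*

The case $d=2$ is Theorem 3 of the KOLO paper, and the general case is its Theorem 13. Summing over all $I\subseteq[P]$ of size $d+1$ gives a bound uniform in $S$. The proof in Section B shows more: $F(S)-Q_d(S)$ equals a sum of values $\partial_If(\xi_I)$, one for each $I$ in (4).

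### 3.3 SIGNED WEIGHTS RECONSTRUCT AND CONVEX WEIGHTS CERTIFY

Let $\Pi=\operatorname{diag}(\pi_A)$ with every $\pi_A>0$, and write $\|h\|_\Pi^2=h^\top\Pi h$. Define

$$\Gamma=M^\top\Pi M,\qquad \widehat\beta=\Gamma^\dagger M^\top\Pi y,\qquad \ell(S)=\sqrt{\phi(S)^\top\Gamma^\dagger\phi(S)},\qquad \bar\eta=\Big(\sum_{A\in\mathcal A}\pi_A\eta_A^2\Big)^{1/2},$$

where $\dagger$ is the Moore–Penrose inverse. Since $\ker\Gamma=\ker M$, we have $\operatorname{range}\Gamma=\operatorname{range}M^\top$.

**Theorem 4** (Reconstruction of one query)**.** *If $\phi(S)\in\operatorname{range}M^\top$ and $\|e\|_\Pi\le\varepsilon_{\rm exec}$, then*

$$|\phi(S)^\top\widehat\beta-F(S)|\le\ell(S)(\varepsilon_{\rm exec}+\bar\eta)+\eta_S. \tag{5}$$

*The linear map from observation error, measured in $\|\cdot\|_\Pi$, to prediction error at $S$ has norm exactly $\ell(S)$. If $\phi(S)\notin\operatorname{range}M^\top$, then $F(S)$ can be changed arbitrarily without changing $y$, so no estimator has a finite error bound uniform in $\beta$.*

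**Theorem 5** (Span and convex hull)**.** *Write $F_\beta(S)=\phi(S)^\top\beta$.*

*(i) The values of $F_\beta$ on $\mathcal A$ determine $F_\beta(S)$ for all $\beta$ exactly when $\phi(S)\in\operatorname{span}\{\phi(A):A\in\mathcal A\}$.*

*(ii) The implication $\min_{A\in\mathcal A}F_\beta(A)\ge c\Rightarrow F_\beta(S)\ge c$ holds for all $\beta$ and $c$ exactly when $\phi(S)\in\operatorname{conv}\{\phi(A):A\in\mathcal A\}$.*

*If $\phi(S)=\sum_Aw_A\phi(A)$ with convex weights $w_A$, and $|e_A|\le\varepsilon_A$, then*

$$F(S)\ge\sum_Aw_Ay_A-\sum_Aw_A(\varepsilon_A+\eta_A)-\eta_S. \tag{6}$$

Section C proves both theorems from (3).

The convex-hull condition is very restrictive. Suppose the features include $1,x_1,\dots,x_P$. The Hamming distance from $S$, namely $\sum_{i\in S}(1-x_i)+\sum_{i\notin S}x_i$, then belongs to the model. It is zero at $S$ and at least one at every other route. By (ii), *no unobserved route has its feature vector in the hull*. This extends Corollary 14 of the KOLO paper to any observed family and any additional features. It is consistent with the hull coverage of $6.6\%$ reported there, which is the shell's own share, $17/256$.

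### 3.4 BIPARTITE COMPONENTS COUNT THE REDUNDANT MEASUREMENTS

Let $G=([P],E)$ be a known simple graph with $P\ge3$. Let $b(G)$ be its number of bipartite components, including isolated vertices. Consider

$$F(S)=c+\sum_ia_ix_i+\sum_{\{u,v\}\in E}b_{uv}x_ux_v. \tag{7}$$

A coefficient vector is *invisible* on a family of routes if (7) vanishes on that family.

**Theorem 6** (Identification and minimum repair)**.** *The coefficient vectors invisible on $\mathcal A_{\rm KOLO}$ form a space of dimension*

$$\nu(G)=|E|-P+b(G). \tag{8}$$

*The shell identifies all coefficients exactly when each component is a tree or has a single cycle, whose length is odd. The least number of further route measurements that completes the identification is $\nu(G)$, even if they are chosen adaptively, and pair routes attain it. A component whose only cycle is even carries exactly one invisible direction. This direction alternates around the cycle, and measuring any edge of the cycle removes it.*

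The proof in Section D shows that exactly $b(G)$ of the $2P+1$ shell measurements are redundant. Formula (8) is then the number of unknowns minus the number of independent measurements.

## 4 FROM THE BASIS THEOREM TO A GLOBAL BOUND

The three positive ingredients combine as follows. Let $J^\star$ be the infimum of the objective over the full comparison class.

**Corollary 7** (Intervals and transfer)**.**

*(i) Let $F$ be compiled by a $C^3$ function, and use the features of (7). Observe the shell and the $\nu(G)$ repair routes, with $\|e\|_\Pi\le\varepsilon_{\rm exec}$. Then (5) holds at every route, with*

$$\eta_S=\sum_{I\subseteq S,\ |I|=2,\ I\notin E}m_I+\sum_{I\subseteq S,\ |I|=3}m_I .$$

*(ii) Suppose $|F(S)-\widehat F(S)|\le R(S)$ for all $S$, however these intervals were obtained. If $\min_SF(S)\le J^\star+\delta$, then*

$$J_t-J^\star\le\big[J_t-\min_S(\widehat F(S)-R(S))\big]_++\delta\le\big[J_t-\min_S\widehat F(S)\big]_++\max_SR(S)+\delta .$$

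Adding the KOLO paper's solver, class and coverage assumptions gives the hypothesis of (ii) with $\delta=\varepsilon_{\rm sol}+\varepsilon_{\rm class}+\delta_{\rm cov}$. This recovers its Theorem 11, whose argument was already short and is unchanged here.

## 5 RELATED WORK

The statements above are due to Anonymous (2027), apart from the small extensions indicated, and that paper has the only earlier proof of the basis theorem known to us. Its compiler-specific estimates and examples, conditioning formulas, KO/LO optimization results and deep-linear theorem are separate results, which we neither use nor reprove. The shell together with the full route is the screening design of Cotter (1979).

The product expansion in Section B is Newton's formula, an instance of Möbius inversion (Rota, 1964; Hartmann, 2026, Proposition 9). The closest antecedent of our tail argument is Dhamdhere et al. (2020). Up to reversing the order, our identity (9) is the fixed-ordering efficiency identity in the proof of their Proposition 3, where it is checked on unanimity functions. The same grouping underlies Brun's pure sieve (Friedlander and Iwaniec, 2010). Section 3.1 of Dhamdhere et al. also contains the Taylor expansion of the multilinear extension that the KOLO paper uses.

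Writing a least-squares prediction as a weighted sum of observations is standard Gauss–Markov theory (Pukelsheim, 2006). Our proof of Theorem 5 follows the same idea as the original, with the usual nearest-point proof of separation written out. The sign alternation in Section D is the classical step behind the rank of the unsigned incidence matrix (Godsil and Royle, 2001, Section 8.2; see also Cvetković et al., 2007). We apply it directly to relations among routes. None of these cited results is assumed in the proofs.

**Conclusion.** The basis theorem reduces to a finite product expansion and the linear system $M^\top w=\phi(S)$. Real solutions of this system reconstruct a route, and convex solutions certify it. Solutions of the homogeneous system count what the shell measures twice, and therefore what it misses.

## AI USE DISCLOSURE

An AI system wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

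## A A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $F(S)$, $f$ | Value of route $S$, and the function that compiles these values |
| $\mu_T$, $Q_d$ | Möbius coefficient, and truncation at degree $d$ |
| $m_I$ | Supremum of the absolute value of $\partial_If$ on the cube |
| $\mathbf e_i$ | The $i$th coordinate vector |
| $M$, $y$ | Feature matrix and measured values of the observed routes |
| $r$, $e$ | Model remainder and execution error |
| $\ell(S)$ | Leverage of the query $S$ |
| $b(G)$, $\nu(G)$ | Number of bipartite components, and shell nullity |

## B THE INTERACTION TAIL

*Proof of Theorem 3.* Let $\Delta_ig(x)=g(x+\mathbf e_i)-g(x)$ and $\Delta_T=\prod_{i\in T}\Delta_i$. These operators commute, and $1+\Delta_i$ is translation by $\mathbf e_i$. Hence, for every $S$,

$$F(S)=\prod_{i\in S}(1+\Delta_i)f(0)=\sum_{T\subseteq S}\Delta_Tf(0),$$

so $\mu_T=\Delta_Tf(0)$. A set $T\subseteq S$ with $|T|>d$ splits uniquely into the set $I$ of its $d+1$ smallest elements and an arbitrary subset of $S_I=\{j\in S:j>\max I\}$. Summing over $I\subseteq S$ of size $d+1$,

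$$F(S)-Q_d(S)=\sum_I\Delta_I\prod_{j\in S_I}(1+\Delta_j)f(0)=\sum_I\Delta_If(\mathbf 1_{S_I}). \tag{9}$$

The mean value theorem, applied once in each coordinate of $I$, gives $\Delta_If(\mathbf 1_{S_I})=\partial_If(\xi_I)$. The point $\xi_I$ lies in the cube because $I\cap S_I=\varnothing$. This proves (4). For $|S|=d+1$ and $f=\prod_{i\in S}x_i$, both sides of (4) equal one. □

## C WEIGHTS THAT REPRODUCE A QUERY

Throughout this section, $\phi=\phi(S)$.

*Proof of Theorem 4.* If $\phi\in\operatorname{range}\Gamma$, take $w=\Pi M\Gamma^\dagger\phi$. Then

$$M^\top w=\Gamma\Gamma^\dagger\phi=\phi,\qquad w^\top y=\phi^\top\widehat\beta,\qquad w^\top\Pi^{-1}w=\phi^\top\Gamma^\dagger M^\top w=\ell(S)^2 .$$

Cauchy–Schwarz gives $|w^\top h|\le\ell(S)\|h\|_\Pi$, with equality at $h=\Pi^{-1}w$. This proves the norm statement. Taking $h=r_{\mathcal A}+e$, whose norm is at most $\bar\eta+\varepsilon_{\rm exec}$, turns (3) into (5).

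If $\phi\notin\operatorname{range}M^\top=(\ker M)^\perp$, some $v\in\ker M$ has $\phi^\top v\ne0$. Adding multiples of $v$ to $\beta$ fixes $y$ and moves $F(S)$ arbitrarily. □

*Proof of Theorem 5.* Part (i) is Theorem 4 with $r=0$ and $e=0$. For convex weights, bounding the right side of (3) term by term gives (6). Its error-free case is sufficiency in (ii).

For necessity, suppose $\phi$ is outside the hull, and let $p$ be the nearest point of the hull. Put $\beta=p-\phi$ and $c=\beta^\top p$. Moving from $p$ toward $\phi(A)$ cannot reduce the distance to $\phi$, so $\beta^\top(\phi(A)-p)\ge0$. Thus $F_\beta(A)\ge c$ for all $A\in\mathcal A$, whereas $F_\beta(S)=c-\|\beta\|^2<c$. □

## D WEIGHTS THAT REPRODUCE ZERO

*Proof of Theorem 6.* The shell matrix $M$ has $2P+1$ rows and $1+P+|E|$ columns.

**Nullity.** We solve $M^\top w=0$. Give the LO route $[P]\setminus\{i\}$ weight $\lambda_i$, and put $\Lambda=\sum_i\lambda_i$. The column $x_i$ then fixes the weight of the KO route $\{i\}$, and the constant column fixes the weight of route zero. Only the edge columns constrain $\lambda$. They require $\Lambda-\lambda_u-\lambda_v=0$, that is,

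$$z_u+z_v=0\quad\text{for every }\{u,v\}\in E,\qquad\text{where } z_i=\Lambda/2-\lambda_i .$$

The linear map $\lambda\mapsto z$ is invertible, because $\sum_iz_i=(P/2-1)\Lambda$ recovers $\Lambda$ and hence $\lambda$. A solution $z$ changes sign across each edge. It therefore vanishes on a component with an odd cycle, and has one free value on a bipartite component. So the rows satisfy exactly $b(G)$ independent relations, and

$$\dim\ker M=(1+P+|E|)-(2P+1-b(G))=\nu(G).$$

**Identification.** A component with $n$ vertices and $k$ edges contributes $k-n+1$ to $\nu(G)$ if it is bipartite, and $k-n$ otherwise. The first number is nonnegative and vanishes exactly for trees. In the second case the component contains an odd cycle, so $k\ge n$, with equality exactly when this is its only cycle.

**Repair.** Take any nonzero vector invisible on all routes measured so far. Route zero and the KO routes force $c=a_i=0$, so some $b_{uv}\ne0$. The route $\{u,v\}$ sees this vector, and measuring it lowers the nullity by one. Thus $\nu(G)$ pair routes suffice.

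No measurement lowers the nullity by more than one, so fewer measurements leave a nonzero invisible vector. Adding it to the true coefficients changes no answer, and hence no adaptively chosen query.

**Even cycles.** Apply (8) to the graph on $[P]$ that keeps only the edges of one component. It shows that the invisible vectors supported on those edges have dimension equal to that component's contribution. These spaces have disjoint supports and total dimension $\nu(G)$, so their direct sum is $\ker M$.

A component whose only cycle is even contributes one. Put alternating coefficients $\pm1$ on that cycle and zero elsewhere. They sum to zero in total and at each vertex, so every shell value vanishes. This is the component's invisible direction, and every pair route on the cycle sees it. □

## E INTERVALS AND TRANSFER

*Proof of Corollary 7.* For (i), let $\beta$ consist of the Möbius coefficients of $\varnothing$, the singletons and the edges. Then $r(S)$ is $F(S)-Q_2(S)$ plus the coefficients $\mu_I$ of the non-edge pairs $I\subseteq S$. Theorem 3 bounds the first part, and its proof gives $|\mu_I|=|\Delta_If(0)|\le m_I$. Hence $|r(S)|\le\eta_S$. By Theorem 6 the repaired matrix has full column rank, so Theorem 4 applies to every route.

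For (ii),

$$\min_S\widehat F(S)-\max_SR(S)\le\min_S\big(\widehat F(S)-R(S)\big)\le\min_SF(S)\le J^\star+\delta .$$

Subtract each term from $J_t$, and use $a\le[a]_+$ and $[a+s]_+\le[a]_++s$ for $s\ge0$. □
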